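# Selecting the Best Few with Ratings and Comparisons: Under Correlated Priors, No Algorithm Approximates the Large-Pool Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker must pick the $k$ best of many items and spends a budget on adaptively chosen binary ratings and pairwise comparisons. We study the Gaussian–probit formulation of Goldberger and Rudi (2026a) when the pool consists of $n$ independent copies of a family of correlated items, with $k$ and the budget proportional to $n$. With ratings alone, the optimal expected opportunity cost per family converges to a limit that a standard relaxation computes. We prove that once comparisons are allowed, no algorithm, whatever its running time, approximates the limit within any constant factor. This remains true if the algorithm may overstate the budget by a small fixed percentage. Hence every computable hierarchy of relaxations is off by an arbitrarily large factor on some instance, and convergence to the limit has no computable rate. The hard instances use specially built correlated priors, and ratings that are more accurate and more costly than comparisons. With comparisons alone, we rule out approximation within some constant factor. The case of independent items remains open.

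## 1 Introduction

Suppose that the best few candidates in a large pool must be chosen on the basis of human judgments, each of which has a cost. Goldberger and Rudi (2026a) model this task with a Gaussian prior on the utilities and two kinds of probit evaluations, ratings and pairwise comparisons. Minimizing the expected opportunity cost (EOC) of the selection is then a dynamic program. They replace it by a surrogate, prove that the resulting policy is consistent, and show in simulations that it beats the available benchmarks.

Their stated goal is a policy that is close to optimal. To know whether a policy meets that goal, one needs to know roughly what the optimum is. They point to the obstacle: comparisons make the posterior dependent across items. We ask whether this dependence can be overcome in a large pool.

For evaluations of single items, a large pool makes the problem easier. If the budget and the selection size are imposed only in expectation, the program splits into one small problem per item (Whittle 1988). This relaxation is asymptotically exact for finite-horizon selection problems (Hu and Frazier 2017, Brown and Smith 2020), and it underlies approximation algorithms for budgeted learning (Guha and Munagala 2007). It works equally well when the items come in independent *families* with arbitrary correlation inside each family, such as variants of one product concept. One might expect a richer relaxation to do the same for comparisons.

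We show that none exists. The optimal EOC per family still converges, but **no algorithm approximates its limit within any constant factor, even when it is allowed a small fixed percentage of slack in the budget** (Theorem 1). The result uses no complexity assumption. It applies to every algorithmic way of producing bounds, including Lagrangian relaxations, linear and semidefinite hierarchies, and information relaxations (Brown et al. 2010).

The theorem is a worst-case statement over correlated priors, with the family size part of the input. It does not cover the exchangeable prior used in the experiments of Goldberger and Rudi, and the budget slack is very small. It also does not exclude policies that are optimal in the limit. It shows that such policies cannot come with a computable rate of convergence.

Earlier optimality results for selection concern other regimes. Goldberger and Rudi (2026c) treat comparisons at vanishing error probability, and Goldberger and Rudi (2026b) analyze a variant of their surrogate for direct samples. Komiyama et al. (2021) find the Bayesian rate for a fixed number of items, and Li et al. (2023) study budgets linear in the pool size for direct samples. Chen et al. (2016) approximate a Bayesian program for comparisons by one-step look-ahead. Hardness results for restless bandits (Papadimitriou and Tsitsiklis 1999) and partially observed decision processes (Madani et al. 2003) encode a computation in the transition law. In our problem the utilities never change, the link function is fixed, and every posterior is log-concave.

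Our source of undecidability is the theorem of Bowen, Chapman and Vidick (2025). It strengthens MIP\* = RE (Ji et al. 2020) and, together with Bowen et al. (2024), refutes the Aldous–Lyons conjecture. Lyons et al. (2025) deduce that the local statistics of bounded-degree graphs cannot be approximated by graphs of computable size, and Csóka (2011) had proved undecidability for exact local constraints. The connection to selection is that the comparisons made by a policy form a sparse graph, whose short cycles affect what is learned.

Three difficulties stand between this observation and the theorem. First, a policy may compare anything with anything and react to each outcome, so we must force it to build a graph of a prescribed kind and show that adaptivity gains nothing further. Second, tolerating a fixed slack in the budget requires an undecidable problem whose gap does not shrink with the input. We obtain one from the long-code test of Håstad (2001), whose operator versions appear in Dong et al. (2023) and Taller and Vidick (2025). Third, a small gain in information must become a large ratio of opportunity costs. Here the two evaluation types work together: better comparisons save ratings, and the savings decide whether the budget suffices to settle nearly every selection.

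Section 2 gives the model, and Section 3 states the main results. Sections 4, 5 and 6 present the three stages of the reduction, and Section 7 concludes. The proofs are in the appendices.

## 2 Model and objective

### 2.1 Generative model

An *instance* consists of the following rational data:

- a mean $\mu\in\mathbb R^m$ and a positive definite covariance $\Sigma$;
- precisions $\beta_0,\beta_1\in(0,1]$, a rating threshold $\theta_0$, and costs $r_0,r_1>0$;
- an integer $0<k_0<m$ and a budget $c>0$ per family.

The pool has $n$ independent families of $m$ items, each with utility vector distributed as $N(\mu,\Sigma)$. A rating of item $i$ costs $r_0$ and is a thumbs-up with probability $\Phi(\beta_0(\theta_i-\theta_0))$. A comparison of any two items costs $r_1$ and favors $i$ over $j$ with probability $\Phi(\beta_1(\theta_i-\theta_j))$. Here $\Phi$ is the standard normal distribution function, and $\phi$ is its density. Outcomes are independent given the utilities.

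A policy chooses evaluations one at a time, spends at most $R=cn$, and selects $k=k_0n$ items. This is the model of Goldberger and Rudi (2026a) with a block-diagonal prior. Policies may use the exact posterior, randomize, and stop early.

### 2.2 The large-pool limit

Let $O_n$ be the expected sum of the $k$ largest utilities, and let $V_n(c)$ be the largest expected utility of the selected set. Both are superadditive in $n$ and grow at most linearly. We may therefore define

$$\mathrm{EOC}_n(c)=O_n-V_n(c),\qquad e(c)=\lim_{n\to\infty}\frac{\mathrm{EOC}_n(c)}{n}.$$

The next statement is the usual decomposition argument, recorded for contrast.

**Proposition 1.** *If comparisons between different families are forbidden, and in particular if only ratings are allowed, an algorithm computes $e(c)$ to any prescribed accuracy.*

## 3 Limits of approximation

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. For every $K\ge1$, an algorithm maps each Turing machine $\mathsf M$ to an instance and a rational $\varepsilon>0$ such that:*

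1. *if $\mathsf M$ halts, then $e(c)<\varepsilon$;*
2. *if $\mathsf M$ does not halt, then $\mathrm{EOC}_n((1+\gamma)c)\ge K\varepsilon n$ for every $n$.*

*The parameters $\beta_0,\beta_1,\theta_0,r_0,r_1$ depend only on $K$.*

**Proof idea.** We first turn $\mathsf M$ into the problem of choosing several perfect matchings so that certain short walks close up and others do not. We then build a Gaussian prior under which a good policy must compare nearly every one of certain variables exactly once, so that its comparisons form such matchings. Weak correlations make the information gained depend on which walks close up. Finally, that information tells the decision-maker which of two rival items to rate first, and a correct guess saves a rating.

**Corollary 1.** *Fix $K\ge1$.*

1. *No algorithm maps every instance to a rational $x$ with $e((1+\gamma)c)/K\le x\le Ke(c)$.*
2. *If an algorithm lists rational lower bounds on $e(c)$ for every instance, then on some instance all of its bounds are below $e(c)/K$.*
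3. *For every computable function $f$, there are an instance and a rational $\varepsilon$ with $e(c)<\varepsilon$, although $\mathrm{EOC}_n((1+\gamma)c)\ge K\varepsilon n$ for all $n\le f(\text{instance},\varepsilon)$.*

Ratings are used only to make $K$ arbitrary. Comparisons alone already give a constant gap.

**Theorem 2.** *Suppose that ratings are unavailable. There are an absolute constant $\gamma'>0$ and an algorithm that maps each Turing machine to an instance and a rational $\varepsilon>0$ such that $e(c)<\varepsilon$ if the machine halts, and $e((1+\gamma')c)\ge(1+\gamma')\varepsilon$ otherwise.*

## 4 Word lists

A *word list* consists of $N$ words. Each word $w=s_1\cdots s_{|w|}$ is a string of two to nine distinct letters and has a sign $f_w\in\{-1,1\}$. An *assignment* $\tau$ gives each letter $s$ an involution $\tau_s$ of a common finite set $X$. Write $\tau_w=\tau_{s_{|w|}}\cdots\tau_{s_1}$, and let $\mathrm{Fix}$ denote the fraction of fixed points. Define

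$$\Lambda(\tau)=\frac1N\sum_w f_w\,\mathrm{Fix}(\tau_w),\qquad \Lambda^*=\sup_{X,\tau}\Lambda(\tau).$$

An assignment is *perfect* if no $\tau_s$ has a fixed point, so that each is a perfect matching.

**Proposition 2.** *There are absolute constants $d_0$ and $\gamma_0>0$, and an algorithm that maps each Turing machine to a word list and a rational $\Lambda_1$, with the following properties. Each letter occurs at most $d_0$ times. If the machine halts, some perfect assignment has $\Lambda(\tau)=\Lambda_1$. Otherwise $\Lambda^*\le\Lambda_1-\gamma_0$.*

From now on, every letter of a word list occurs at least once and at most $d_0$ times.

## 5 A comparison design problem

### 5.1 Construction

Given a word list, we build a Gaussian vector for each family. For each word $w$, place *pointers* $0,1,\ldots,2|w|+1$ around a cycle. Consecutive pointers form *checks* of three kinds:

- a *copy check* $\{2i,2i+1\}$ for $0\le i\le|w|$;
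- a *step check* $\{2i-1,2i\}$ for $1\le i\le|w|$;
- the *score check* $\{2|w|+1,0\}$.

The coordinates of a family are one *bridge* for each letter, a *head* and a *tail* for each pointer, and one *hidden* coordinate for each check. Bridges, heads and tails are called *ports*, and a family has $P=\Theta(N)$ of them. Each port has a *level*, which is a positive integer and is the same in all families. Within a family, the head and tail of a pointer share a level, and all other levels are distinct.

A symmetric matrix $C$ records *links* within each family. The hidden coordinate of a check is linked to the tails of its two pointers. These entries are $1$, except that the entry for pointer $2i$ in a step check is $-1$. The tails of pointers $2i-1$ and $2i$ are also linked, with entry $1$, to the bridge of $s_i$. All other entries are zero. Thus heads have no links, and every coordinate has a bounded number of them.

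For a small rational $\rho>0$, put

$$Q=\mathrm{Id}-\rho C,\qquad p\sim N(0,Q^{-1}),\qquad \xi=Qp .$$

The same symbols denote the corresponding objects for $n$ independent families. Fix

$$\alpha=\tfrac1{2000},\quad \beta=\tfrac1{1000},\quad \bar\beta=\frac{\beta}{\sqrt{1+2\beta^2}},\quad \kappa=\sqrt{2/\pi}\,\bar\beta,\quad \nu=\bar\beta^2-\kappa^2,\quad \lambda=\tfrac{17}{16}\kappa^2 .$$

A policy makes a bounded number of adaptive *queries*. A query with argument $A$ returns $y\in\{-1,1\}$ with probability $\Phi(yA)$. The policy chooses the ports $a\ne b$, from any families, and the *offset* $u\in\mathbb R$.

| Query | Argument | Price |
|---|---|---|
| pair | $\tilde\beta(p_a-p_b+u)$ | $2\lambda$ |
| solo | $\tilde\beta(p_a+u)$ | $2\lambda$ |
| sharp | any affine function of $p_a$ | $2$ |

The slope $\tilde\beta\in[\beta-\rho^3,\beta]$ is fixed. A pair query between different levels must have $|u|\ge1/\rho$, unless one of its ports is *exempt*. The exempt ports are drawn in advance, independently of $p$, and their expected number is at most $\rho^3nN$.

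Let $\hat\xi$ be the final posterior mean of $\xi$. The *payoff* is the sum of $F(\hat\xi_v)$ over the families $v$, minus the total price, where

$$F(x)=\sum_{\text{ports }a}\big(x_a^2+h(x_a)\big)-\alpha\sum_{\text{checks}}\omega\,x_ax_{a'},\qquad h(t)=\frac{\kappa^2}{8}-\frac12\Big(\big(\tfrac\kappa2-|t|\big)^+\Big)^2 .$$

In the second sum, $a$ and $a'$ are the heads of the check's two pointers. The weight $\omega$ is $1$ for copy and step checks, and $f_w\kappa^2/4$ for the score check of $w$.

### 5.2 The value of the design problem

Let $L_0$ and $L_1$ count the tail–hidden and tail–bridge links in a family. Define

$$B=\alpha\kappa^4\sum_w\big(|w|+1+|w|\kappa^2\big)-2\kappa^2\nu\big(L_0+(2-\kappa^2)L_1\big)-2\kappa^4\big(L_0+2(1-\kappa^2)L_1\big),$$

$$\Psi(\Lambda)=\frac{\kappa^2}{16}P+\rho^2\Big(B+\frac{\alpha\kappa^6}{4}N\Lambda\Big).$$

**Proposition 3.** *For all sufficiently small $\rho$, the following hold with absolute implied constants.*

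1. *For every $n$, every policy has expected payoff per family at most $\Psi(\Lambda^*)+O(\rho^3N)$.*
2. *For every perfect assignment $\tau$ on $X$, a policy for $|X|$ families has expected payoff per family at least $\Psi(\Lambda(\tau))-O(\rho^3N)$. It queries each port once, by pair queries within levels, with offsets in $\rho^2\mathbb Z\cap[-1,1]$.*

The bonus $h$ makes the first query of a port profitable and later ones unprofitable. A good policy therefore matches nearly all ports within their levels. The matching of the bridges of a letter $s$ defines $\tau_s$, and each head points to the family of the tail it is matched with. At order $\rho^2$, a check is rewarded for posterior correlation between its two heads. For a copy check this arises when both point to the same family. For a step check it arises when they point to two families whose bridges were compared. The pointers of a word thus trace a walk, and the score check records whether the walk closes.

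## 6 From designs to selection

We first restate the payoff as a reward for guessing signs.

**Lemma 1.** *There are absolute constants $\rho,\Delta>0$ for which one can compute, from a Turing machine, a design problem as above, rational affine functions $\ell_1,\ldots,\ell_J$ of a family's coordinates, and a rational $G_1=O(N)$, with the following properties.*

*We have $N\le J=O(N)$. The $\ell_j$ have bounded coefficients, each involves at most two coordinates, and each coordinate occurs in boundedly many of them. Let a policy end with guesses $g_{vj}\in\{-1,0,1\}$ and earn $\sum_{v,j}g_{vj}\ell_j(\xi_v)$ minus the total price. If the machine halts, a policy of the form in Proposition 3(2), with guesses $\pm1$, earns at least $G_1+\Delta N$ per family in expectation. Otherwise no policy earns more than $G_1-\Delta N$ per family in expectation.*

Take small rationals $\eta>0$ and $0<\delta\le\eta^8$. In each family let

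$$z_j=W_j+\eta\,\ell_j(\xi),\qquad j=1,\ldots,J,$$

where the $W_j$ are independent standard normals. A family has the following items.

- For each port $a$ and each $u\in\rho^2\mathbb Z\cap[-1,1]$, there is a *probe* with base utility
$$\frac\beta\delta\Big(p_a+u-\frac{2\,\mathrm{level}(a)}{\rho}\Big)-\frac1{\delta^2}.$$
- For each $j$, there is a *contest*. It consists of two *rivals* with base utilities $z_j-1$ and $-z_j-1$, and a *filler* with base utility $0$.

The utility of an item is its base utility plus an independent $N(0,\delta^2)$ *jitter*, which makes $\Sigma$ positive definite. Set

$$k_0=J,\qquad\theta_0=0,\qquad\beta_0=1/\delta,\qquad\beta_1=\delta,\qquad r_0=1,$$

and choose rationals $r_1$ and $c$ with

$$0\le r_1-2\lambda\eta\phi(1)\le\eta^2,\qquad \big|c-J(1+\Phi(1))+\eta\phi(1)G_1\big|\le\eta^2N. \tag{1}$$

Dividing all utilities by $\delta$ and multiplying both precisions by $\delta$ puts the precisions in $(0,1]$. This divides every opportunity cost by $\delta$, so we keep the units above.

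Probes are almost never worth selecting, and comparing them implements the pair queries. At most one rival in a contest has positive base utility. A thumbs-up for the first rival rated therefore settles the contest, while a thumbs-down calls for a second rating. The budget in (1) lies between the costs of settling all contests in the halting and non-halting cases.

## 7 Concluding remarks

With ratings, a large pool of independent families reduces to a single family. With comparisons between families, the optimal value can depend on the graph of comparisons in a way that no algorithm can approximate. A general method for certifying near-optimality must therefore restrict the instances or allow more than a small slack in the budget.

The main open question is whether $e(c)$ is computable when all items are independent. Our construction uses correlations of both signs, whereas an independent prior followed by ratings and comparisons produces only positive dependence. It would also be useful to know how large $\gamma$ can be.

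## Appendix A: Proof of Proposition 1

For every $q$, the sum of the $k$ largest utilities is at most $kq+\sum_i(\theta_i-q)^+$. At the $q$ minimizing the expectation, $k_0$ items per family exceed $q$ on average. The law of large numbers then gives

$$\lim_n O_n/n=\min_q\Big\{k_0q+\sum_{i=1}^m\mathbb E(\theta_i-q)^+\Big\}, \tag{2}$$

which is computable.

Let $v$ be the supremum of the expected selected utility over randomized policies for one family with expected cost at most $c$ and expected selection size $k_0$. A policy for the pool gives such a policy: put the family in a uniformly random position and simulate the others. Hence $V_n(c)\le nv$.

A single-family policy makes more than $H$ evaluations with probability at most $c/(H\min(r_0,r_1))$. After $H$ evaluations, simulate its remaining outcomes from a posterior draw. This preserves the law of the selected set and, by Cauchy–Schwarz, changes the value by a computable multiple of $H^{-1/2}$ at most.

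Now take a nearly optimal policy with bounded horizon. With small probability, replace it by selecting $k_0$ items at no cost, so that its expected cost is below $c$. Run independent copies on all families. With probability tending to one, they respect the budget and select $k+o(n)$ items. Correcting the selection size, and selecting arbitrarily if the budget runs out, costs $o(n)$ in expectation. Thus $V_n(c)/n\to v$.

With horizon $H$ there are finitely many deterministic policies $\pi$. Their values $v_\pi$, expected sizes $k_\pi$ and expected costs $c_\pi$ are computable. By linear programming duality, the optimum over their mixtures is

$$\min_{q\in\mathbb R,\ t\ge0}\ \max_\pi\ \{v_\pi+q(k_0-k_\pi)+t(c-c_\pi)\}.$$

The policies that select everything or nothing at no cost confine the minimizer to a computable bounded set. So $v$ is computable. ∎

## Appendix B: Proof of Proposition 2

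### B.1 Results used

Write $\mathrm{tr}$ for the trace divided by the dimension. A *measurement* is a family of positive semidefinite matrices summing to the identity. It is *projective* if its members are projections. For families of matrices, put $\langle A,A'\rangle=\sum_a\mathrm{tr}(A_a^*A'_a)$, with norm $\|\cdot\|$.

A *game* has a finite set of questions, a rational distribution on pairs $e=(x,y)$ of questions, called edges, and a set $\Omega_e$ of accepted answer pairs for each edge. Its *synchronous value* is the supremum of

$$\mathbb E_e\sum_{(a,b)\in\Omega_e}\mathrm{tr}(P^x_aP^y_b)$$

over projective measurements $P^x$ on a common finite-dimensional space.

In a *tailored* game, the answers to each question are bit strings, some of whose positions are called *readable*. For each value $r$ of the readable bits of both answers, the accepted pairs with that value form an affine space $\Omega_{e,r}$ over $\mathbb F_2$, possibly empty.

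**Theorem B.1** (Bowen, Chapman and Vidick 2025, Theorems 1.1 and 2.31). *An algorithm maps each Turing machine to a tailored game. If the machine does not halt, the synchronous value is at most $1/2$. If it halts, each answer bit of each question can be assigned a signed permutation matrix with square $\mathrm{Id}$ so that:*

- *readable bits receive diagonal matrices;*
- *all matrices belonging to the questions of any one edge commute;*
- *the measurements $P^x$ given by their joint eigenspaces attain value $1$.*

**Theorem B.2** (de la Salle 2022). *For every measurement $A$ on a finite-dimensional space, there is a projective measurement $P$ on that space with $\|A-P\|^2\le9(1-\|A\|^2)$.*

### B.2 A cubic polynomial

**Lemma B.1.** *There is an absolute $\gamma_1\in(0,1/2)$ for which one can compute, from a Turing machine, a rational convex combination $\mathcal P$ of signed noncommutative monomials of degree two or three, with the following properties. If the machine halts, then $\mathrm{tr}\,\mathcal P(U)=3/4$ for some signed permutation matrices $U_i$ with $U_i^2=\mathrm{Id}$. Otherwise $\mathrm{tr}\,\mathcal P(U)\le3/4-\gamma_1$ for all real symmetric contractions $U_i$.*

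*Proof.* Take the game of Theorem B.1. If some $\Omega_e$ is empty, the machine does not halt, and we output $\frac12U_1^2-\frac12U_1^2$.

Otherwise let $\mathcal G_e$ be the group of functions $\Omega_e\to\{-1,1\}$ that have the form $(-1)^{\text{affine}}$ on each nonempty $\Omega_{e,r}$. It is a product with one factor for each such $r$. Introduce variables $U_{e,\varphi}$ for $\varphi\in\mathcal G_e$, with the convention $U_{e,-\varphi}=-U_{e,\varphi}$. Introduce also a variable $U_{x,g}$ for each character $g$ of the group of answers to $x$. For $x\in e$, we regard $g$ as an element of $\mathcal G_e$.

Let $\varphi$ and $g$ be uniform. Let $\upsilon\in\mathcal G_e$ have independent factors, each equal to $1$ with probability $1/2$ and uniform otherwise. Define

$$T_e=\mathbb E\,U_{e,\varphi}U_{e,\varphi\upsilon},\qquad T_{e,x}=\mathbb E\,U_{x,g}U_{e,\varphi}U_{e,\varphi g},\qquad \mathcal P=\mathbb E_{e=(x,y)}\big[\tfrac12T_e+\tfrac14T_{e,x}+\tfrac14T_{e,y}\big].$$

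*The halting case.* Here $P^x_aP^y_b=0$ outside $\Omega_e$. Put

$$U_{x,g}=\sum_ag(a)P^x_a,\qquad U_{e,\varphi}=\sum_{(a,b)\in\Omega_e}\varphi(a,b)P^x_aP^y_b .$$

The first is a product of the given matrices. The values of the readable bits split the space into invariant coordinate subspaces, and on each of these the second is plus or minus such a product. So both are signed permutation matrices with square $\mathrm{Id}$. We have $T_{e,x}=\mathrm{Id}$, and $T_e=\mathrm{Id}/2$ because $\mathbb E\,\upsilon(a,b)=1/2$. This gives $3/4$.

*The non-halting case.* For a character $\chi$ of $\mathcal G_e$, put $V_\chi=\mathbb E\,\chi(\varphi)U_{e,\varphi}$. Then $\sum_\chi V_\chi^2\preceq\mathrm{Id}$, and $V_\chi=0$ unless $\chi(-1)=-1$. Let $|\chi|$ count the factors on which $\chi$ is nontrivial. Fourier expansion gives

$$\mathrm{tr}\,T_e=\sum_\chi2^{-|\chi|}\,\mathrm{tr}\,V_\chi^2\le\tfrac12 .$$

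Also $\mathrm{tr}\,T_{e,x}\le1$. Consider an edge on which all three traces are within $t<1$ of these bounds.

The characters with $|\chi|=1$ then carry weight $\sum\mathrm{tr}\,V_\chi^2\ge1-4t$. Each of them with $\chi(-1)=-1$ is evaluation at a point of $\Omega_e$. Indeed, the factor for $r$ has exactly $|\Omega_{e,r}|$ characters that are $-1$ at $-1$, and the point evaluations are distinct.

For any $\chi$, the map $g\mapsto\chi(g)$ is evaluation at some answer $a(\chi)$ to $x$. Define $b(\chi)$ likewise for $y$. Put

$$B_a=\mathbb E\,g(a)U_{x,g},\qquad M_a=\sum_{\chi:\,a(\chi)=a}V_\chi^2 .$$

Then $\sum_a B_a^2\preceq\mathrm{Id}$ and $\mathrm{tr}\,T_{e,x}=\sum_a\mathrm{tr}(B_aM_a)\ge1-t$. By Cauchy–Schwarz, $\sum_a\mathrm{tr}(B_a^2M_a)\ge(1-t)^2$.

Enlarge one of the $B_a^2$ to obtain a measurement $A^x$, and let $P^x$ be given by Theorem B.2. Neither depends on the edge. Since $\|A^x\|,\|M\|\le1$ and $\langle A^x,M\rangle\ge(1-t)^2$, we have $\|A^x-M\|\le2\sqrt t$ and $\|A^x-P^x\|\le6\sqrt t$. As $\|P^x\|=1$, it follows that $\langle P^x,M\rangle\ge1-8\sqrt t$. Therefore

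$$\sum_\chi\big\|(\mathrm{Id}-P^x_{a(\chi)})V_\chi\big\|^2\le8\sqrt t .$$

The same holds for $y$. So the families $(V_\chi)$ and $(P^x_{a(\chi)}P^y_{b(\chi)}V_\chi)$ are at distance $O(t^{1/4})$. Restricting to point evaluations, and using $\|P^x_aP^y_bV_\chi\|^2\le\mathrm{tr}(P^x_aP^y_b)$, we get

$$\sum_{(a,b)\in\Omega_e}\mathrm{tr}(P^x_aP^y_b)\ge1-O(t^{1/4}).$$

If $\mathrm{tr}\,\mathcal P(U)>3/4-\gamma_1$, Markov's inequality lets us take $t=\sqrt{\gamma_1}$ on all but an $O(\sqrt{\gamma_1})$ fraction of the edges. For small $\gamma_1$ the synchronous value then exceeds $1/2$, a contradiction. ∎

### B.3 From the polynomial to a word list

Use one letter $i$ for each variable, and two further letters $\mathsf j$ and $\mathsf o$. View an assignment as a family of permutation matrices, and put

$$\Pi=\tfrac12(\mathrm{Id}-\tau_{\mathsf j}),\qquad U_i=\tfrac12\Pi(\tau_i\tau_{\mathsf o}+\tau_{\mathsf o}\tau_i)\Pi .$$

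Expand, using $\Pi^2=\Pi$ and cyclicity of the trace, and repeat terms to clear denominators. This writes $\mathrm{tr}\,\mathcal P(U)$ as the average of $N_0$ terms $\pm\mathrm{Fix}(\tau_w)$, for strings $w$ of length four to nine.

The $U_i$ are symmetric contractions on the range of $\Pi$, whose dimension is at most $|X|/2$. In the non-halting case the average is therefore at most $3/8-\gamma_1/2$.

In the halting case, let the matrices of Lemma B.1 act on $\mathbb R^Y$, and take $X=Y\times\{\pm1\}\times\{\pm1\}$. Let $\tau_{\mathsf j}$ flip the second coordinate and $\tau_{\mathsf o}$ the third. Let $\tau_i$ act on the first two coordinates as the $i$th signed permutation, and flip the third. This assignment is perfect and attains $3/8$.

It remains to bound the number of occurrences, for which we use the expander replacement of Papadimitriou and Yannakakis (1991). Give each occurrence of a letter a new letter of its own. On the copies of each original letter, if there are at least two, place a loopless multigraph of bounded degree with Laplacian spectral gap at least $2$. Such multigraphs exist in every size and can be found by search. For each of their edges $ss'$, add the word $ss'$ with sign $+1$. Let $N_1=O(N_0)$ be the number of added words.

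The normalized Hamming distance $d(s,s')=1-\mathrm{Fix}(\tau_s\tau_{s'})$ is a squared Euclidean distance. By the spectral gap, each original letter has a copy $s_0$ with

$$\sum_{\text{copies }s}d(s,s_0)\le\sum_{\text{edges }ss'}d(s,s').$$

Replacing all of its copies by $\tau_{s_0}$ lowers the sum over the original words by at most the left side. It raises the sum over the added words by the right side. Hence equal copies are optimal. The proposition follows with $N=N_0+N_1$ and $\Lambda_1=(3N_0/8+N_1)/N$. ∎

## Appendix C: Proof of Proposition 3

### C.1 Notation

It suffices to treat $\tilde\beta=\beta$. The argument applies to any admissible slope if $\kappa,\nu,\lambda,F,\Psi$ are defined from that slope. Doing so lowers $\lambda$ by $O(\rho^3)$, changes $F(x)$ by $O(\rho^3)\sum_a(1+x_a^2)$, and changes $\Psi$ by $O(\rho^3N)$. A lower price only raises payoffs, and the policy in part 2 makes only $P/2$ queries per family.

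Let $\mathcal F_t$ contain the policy's random seed, the exempt set, and the first $t$ outcomes. Let $T$ be the final time. Write $\mathbb E_t,\mathbb V_t,\mathrm{Cov}_t$ for posterior moments, and $\Sigma_t$ for the posterior covariance of $p$.

A query is *regular* if it is a pair query between two ports of the same level, neither of which has been queried before. Its ports are also called regular. For a regular port $a$, let $a^*$ be its partner and $t_a$ the time of the query. Let $y_a$ and $u_a$ be the outcome and offset, written from the side of $a$. The likelihood of the query is

$$\Phi\big(y_a\beta(\xi_a-\xi_{a^*}+o_a)\big),\qquad o_a=u_a+\rho\,\zeta_a^\top p,\qquad \zeta_a=C(e_a-e_{a^*}),$$

where $e_a$ is a coordinate vector. Put $\bar o_a=\min(|o_a|,1)$.

Let $q_a$ count the queries involving port $a$. A port is *good* if it is regular and $q_a=q_{a^*}=1$, and *bad* otherwise. A check is good if both of its heads are good. Put

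$$D=\sum_{a\text{ bad}}\max(q_a,1).$$

Under the prior, $\xi_a$ is standard normal given all coordinates of $p$ other than $p_a$. Ports of the same level are never linked. For two such ports, $\xi_a$ and $\xi_{a^*}$ are independent standard normals given the remaining coordinates.

### C.2 Supporting lemmas

Let $H=-\log\Phi$. It is standard that $0<H''<1$ and $H''(0)=2/\pi$. For small $\rho$ we have $Q\succeq\mathrm{Id}/2$, so the inequality of Brascamp and Lieb (1976) gives

$$\mathbb V_t(f)\le2\,\mathbb E_t|\nabla f|^2 . \tag{3}$$

The constant is $1$ if we condition on all but one coordinate, or on all but two unlinked coordinates.

**Lemma C.1.**

1. *The function $\mathcal I(z)=\phi(z)^2/(\Phi(z)\Phi(-z))$ is at most $\frac2\pi e^{-(1-2/\pi)z^2}$, and the difference is $O(z^4)$.*
2. *Let $\xi,\xi'$ be independent standard normals, and let $y$ have likelihood $\Phi(y\beta(\xi-\xi'+o))$. Then $\mathbb E[\xi\mid y]=\psi(y,o):=-y\bar\beta H'(y\bar\beta o)$, and $\mathbb E\psi^2=\bar\beta^2\mathcal I(\bar\beta o)\le\kappa^2e^{-\nu o^2}$. Moreover $\psi(y,0)=\kappa y$, and*
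$$1-\mathbb V(\xi\mid y)=\mathrm{Cov}(\xi,\xi'\mid y)=-\partial_o\psi=\kappa^2+O(\min(|o|,1)).$$
3. *Let a scalar $\xi$ have density $e^{-V}$ with $V''\ge1$, and let $y$ have likelihood $\Phi(y(\beta\xi+u))$. Then $\mathbb V(\mathbb E[\xi\mid y])\le2\beta^2/\pi=\kappa^2(1+2\beta^2)$.*

*Proof.* A centered square has no more Gaussian measure than the centered disc of equal area. This gives $4\Phi(z)\Phi(-z)\ge e^{-2z^2/\pi}$ (Pólya 1949). Together with a Taylor expansion, it proves part 1. Part 2 consists of the standard probit moment formulas and part 1.

For part 3, put $f=\Phi(\beta\xi+u)$ and $\bar f=\mathbb Ef$. The variance in question is $\mathrm{Cov}(\xi,f)^2/(\bar f(1-\bar f))$. Both $f$ and $V'(\xi)-\xi$ are nondecreasing. Integration by parts, part 1 and Jensen's inequality give

$$0\le\mathrm{Cov}(\xi,f)\le\mathrm{Cov}(V',f)=\mathbb Ef'\le\beta\sqrt{2/\pi}\,\sqrt{\bar f(1-\bar f)}.\qquad ∎$$

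For a regular port write $\psi_a=\psi(y_a,o_a)$. Given the history, this is an $O(\rho)$-Lipschitz function of $p$.

**Lemma C.2.** *The expected payoff of any policy is at most $\frac{\kappa^2}{16}nP+O(\rho^3nN)$ plus the expectation of*

$$-\frac{\kappa^2}{200}D-\kappa^2\sum_{a\text{ regular}}\big(1-e^{-\nu o_a^2}\big)-\sum_{a\text{ good}}\mathbb V_T(\psi_a)+\alpha\sum_{\text{good checks}}\omega\,\mathrm{Cov}_T(\psi_a,\psi_{a'}).$$

*Proof.* **Step 1: a martingale for each port.** Fix $a$ and enlarge the history as follows. Just before the first query of $a$, reveal all coordinates except $p_a$, and also except $p_{a^*}$ if that query is regular. In the regular case, reveal $p_{a^*}$ just before the next query that involves $a$ or $a^*$.

Let $M^a$ be the conditional mean of $\xi_a$ in this filtration. It is zero until the first outcome involving $a$, and queries of revealed coordinates do not move it. Its other increments have conditional variances at most:

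- $\kappa^2e^{-\nu o_a^2}$ at a regular query;
- $\kappa^2(1+2\beta^2)$ at any other pair or solo query of $a$;
- $1$ at a sharp query of $a$;
- $\beta^4$ when $p_{a^*}$ is revealed.

The first two bounds come from Lemma C.1, and the third from the conditional form of (3). For the last, let $V$ be the negative log posterior. The derivative of the conditional mean of $p_a$ with respect to $p_{a^*}$ is $-\mathrm{Cov}(p_a,\partial_{a^*}V)$. Since $\partial_{a^*}V$ is $\beta^2$-Lipschitz in $p_a$, this derivative is at most $\beta^2$ in absolute value. The conditional form of (3) gives the bound.

We have $\mathbb E\hat\xi_a^2=\mathbb E(M^a_T)^2-\mathbb E\,\mathbb V_T(M_T^a)$, and $M^a_T=\psi_a$ when $a$ is good. An unqueried port has $\hat\xi_a=0$, so $h(\hat\xi_a)\le\frac{\kappa^2}8\mathbf 1\{q_a\ge1\}$.

**Step 2: accounting.** Split the price of each query equally among its ports. The *credit* of a port is the sum of its conditional variances, plus $\frac{\kappa^2}8\mathbf 1\{q_a\ge1\}$, minus its share of the prices. Every query of a port after its first adds at most $-\kappa^2/20$ to its credit. The rest of the credit is bounded as follows.

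(a) If the port is unqueried, or its first query is solo or sharp, the rest is at most $0$.

(b) If its first query is regular, the rest is at most $\kappa^2/16-\kappa^2(1-e^{-\nu o_a^2})+\beta^4\mathbf 1\{a\text{ bad}\}$.

(c) If its first query is any other pair query, the rest is at most $\kappa^2/16+2\beta^4$.

(d) Case (c) improves when the query joins ports $a,b$ of different levels and is the first for both. Call these two ports *exceptional* if either is exempt or has $|p_x|+|(Cp)_x|>\rho^{-1/2}$. The expected number of exceptional ports is $O(\rho^3nN)$. If they are not exceptional, the known offset $u-p_b+\rho(Cp)_a$ has absolute value at least $1/(2\rho)$. By Lemma C.1(1), the conditional variance is then at most $\kappa^2/2$ for small $\rho$, so the rest is at most $0$.

Let $A_0$ count the ports in (a) together with the nonexceptional ports in (d). Let $A_1$ count the exceptional ports, and put $A_2=\sum_a(q_a-1)^+$. Any bad port not counted by $A_0+A_1$ is queried at least twice, or shares a query with a port that is. There are at most $3A_2$ of these, so $D\le A_0+A_1+4A_2$. The total credit is at most

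$$\frac{\kappa^2}{16}nP-\kappa^2\sum_{a\text{ regular}}\big(1-e^{-\nu o_a^2}\big)-\frac{\kappa^2}{16}A_0-\Big(\frac{\kappa^2}{20}-6\beta^4\Big)A_2+2\beta^4A_1 .$$

The last three terms sum to at most $-\kappa^2D/100+A_1$.

**Step 3: the checks.** A head has $\xi_a=p_a$, and distinct heads are independent under the prior. Hence $-\mathbb E\hat\xi_a\hat\xi_{a'}=\mathbb E\,\mathrm{Cov}_T(p_a,p_{a'})$.

For a good check, the four ports $a,a^*,a',a'^*$ are distinct and mutually unlinked. Conditioning on the other coordinates gives $\mathrm{Cov}_T(p_a,p_{a'})=\mathrm{Cov}_T(\psi_a,\psi_{a'})$.

For any head $a$, the derivative calculation of Step 1 shows that the posterior mean of $p_a$ given the other coordinates is $\beta^2q_a$-Lipschitz. By (3), $|\mathrm{Cov}_T(p_a,p_{a'})|\le2\beta^2q_a$. Each head lies in two checks. The checks with a bad head therefore contribute at most $4\alpha\beta^2D\le\kappa^2D/200$. Combining the three steps proves the lemma. ∎

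We next replace posterior covariances by their values at $\rho=0$. On hidden coordinates and good ports, define a matrix $\Gamma_t$ as follows. Its diagonal entry is $1-\kappa^2$ for a coordinate queried by time $t$, and $1$ otherwise. Its off-diagonal entry is $\kappa^2$ for partners queried by time $t$, and $0$ otherwise. Define

$$S=\kappa^2\nu\sum_{a\text{ regular}}\mathbb V_{t_a-1}(o_a)+\sum_{a\text{ good}}\mathbb V_T(\psi_a)-\alpha\sum_{\text{good checks}}\omega\,\mathrm{Cov}_T(\psi_a,\psi_{a'}),$$

$$\Theta=-\sum_{a}\Big(\kappa^2\nu\,\zeta_a^\top\Gamma_{t_a-1}\zeta_a+\kappa^4\zeta_a^\top\Gamma_T\zeta_a\Big)+\alpha\kappa^4\sum_{\text{checks}}\omega\,\zeta_a^\top\Gamma_T\zeta_{a'} .$$

In $\Theta$ we keep only the terms for which $a$, $a'$ and all ports in the supports of $\zeta_a,\zeta_{a'}$ are good. This omits $O(D)$ terms, because each coordinate lies in boundedly many supports.

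**Lemma C.3.** *If*

$$\mathbb ED+\mathbb E\sum_{a\text{ regular}}\bar o_a^2=O(\rho^2nN), \tag{4}$$

*then $\mathbb ES=-\rho^2\,\mathbb E\Theta+O(\rho^3nN)$.*

*Proof.* By Lemma C.1(2), the gradient of $\psi_a+\kappa^2o_a$ with respect to $p$ is $O(\rho\bar o_a)$. So (3) gives, also for $a=a'$,

$$\mathrm{Cov}_T(\psi_a,\psi_{a'})=\kappa^4\rho^2\zeta_a^\top\Sigma_T\zeta_{a'}+O\Big(\rho^2\sqrt{\mathbb E_T(\bar o_a^2+\bar o_{a'}^2)}\Big).$$

By Cauchy–Schwarz and (4), the expected sum of these errors is $O(\rho^3nN)$. Also $\mathbb V_{t_a-1}(o_a)=\rho^2\zeta_a^\top\Sigma_{t_a-1}\zeta_a$.

Suppose that at time $t$ a coordinate $x$ is unqueried, or belongs to a regular pair with no other queries so far. Let $E$ be $\{x\}$ or that pair, and condition on the coordinates outside $E$. The conditional mean of $p_x$ is $\rho(Cp)_x$, plus $\psi_x$ if $x$ has been queried. This is $O(\rho)$-Lipschitz, so $\Sigma_t(x,x')=O(\rho)$ for $x'\notin E$. For $x'\in E$, Lemma C.1(2) and the law of total covariance give the entry prescribed by $\Gamma_t$. The error is $O(\rho)$, plus $O(\mathbb E_t\bar o_x)$ if $x$ has been queried.

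Apply this at the times $t_a-1$ and $T$. The query at time $t_a$ is determined by $\mathcal F_{t_a-1}$, and each $x$ occurs in boundedly many terms. By the tower property and (4), the entrywise errors have expected sum $O(\rho nN)$. They are multiplied by $\rho^2$. Finally, each of the $O(D)$ omitted terms of $S$ is $O(\rho^2)$. ∎

**Lemma C.4.** *For every history, $\Theta\le n\big(B+\frac14\alpha\kappa^6N\Lambda^*\big)+O(D)$.*

*Proof.* **The first sum.** The vectors $Ce_a$ and $Ce_{a^*}$ have disjoint supports. For each tail–bridge link between good ports, exactly one end is queried before the other. Hence, whatever the order of the queries, the diagonal entries of the matrices $\Gamma$ contribute

$$-2n\kappa^2\nu\big(L_0+(2-\kappa^2)L_1\big)-2n\kappa^4\big(L_0+2(1-\kappa^2)L_1\big)+O(D).$$

An off-diagonal entry contributes only if the support of $\zeta_a$ contains two partners. In that case those partners and $\{a,a^*\}$ are, in some order, a pair of tails and the pair of bridges linked to them. Each tail–tail pair thus contributes at most $8\kappa^2(\kappa^2\nu+\kappa^4)\le8\kappa^4\beta^2$.

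Each level has equally many heads and tails. So the number of good tail–tail pairs is at most $D$ plus the number of good head–head pairs. Call a word in a family a *unit*. It has at most $20$ heads, and $160\beta^2\le\alpha/2$. Up to $O(D)$, we can therefore cover the off-diagonal entries by an allowance of $\alpha\kappa^4/2$ for each unit that has a head paired with a head.

**The second sum.** Let $\tau_s$ exchange two families when their bridges for $s$ form a good pair, and fix the other families. All but $O(D)$ units have all their checks present in $\Theta$. Consider such a unit.

If the head of pointer $i$ is paired with a tail, let $\sigma_i$ be the family of that tail. Otherwise $\sigma_i$ is undefined and the head has $\zeta_a=0$. An indicator involving an undefined $\sigma_i$ is read as zero. The terms $\omega\,\zeta_a^\top\Gamma_T\zeta_{a'}$ are

$$\begin{aligned}
\text{copy check:}&\quad\mathbf 1\{\sigma_{2i+1}=\sigma_{2i}\},\\
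\text{step check:}&\quad\kappa^2\big(\mathbf 1\{\sigma_{2i}=\tau_{s_i}\sigma_{2i-1}\}-\mathbf 1\{\sigma_{2i}=\sigma_{2i-1}\}\big),\\
\text{score check:}&\quad\tfrac14f_w\kappa^2\,\mathbf 1\{\sigma_{2|w|+1}=\sigma_0\}.
\end{aligned}$$

The copy and score values come from the shared hidden coordinate. In a step check with both tails in one family, the bridge gives $1-\kappa^2$ and the hidden coordinate gives $-1$. With the tails in two families whose bridges are partners, the bridges give $\kappa^2$.

Call the unit *consistent* if its copy checks all equal $1$ and its step checks all equal $\kappa^2$. Then $\sigma_{2|w|+1}=\tau_w\sigma_0$, and its total is

$$|w|+1+|w|\kappa^2+\tfrac14f_w\kappa^2\,\mathbf 1\{\tau_w\sigma_0=\sigma_0\}.$$

An inconsistent unit loses at least $\kappa^2$ on some copy or step check. If it has an undefined pointer, it loses $1$ on a copy check. Even with its score and its allowance of $1/2$, its total is at most $|w|+1+|w|\kappa^2-\kappa^2/4$.

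For a fixed word, distinct consistent units have distinct $\sigma_0$. The families missed by $\sigma_0$ are as many as the other units. Summing over all units therefore gives at most

$$n\sum_w\Big(|w|+1+|w|\kappa^2+\tfrac14f_w\kappa^2\,\mathrm{Fix}(\tau_w)\Big)+O(D).$$

Multiply by $\alpha\kappa^4$ and use $\Lambda(\tau)\le\Lambda^*$. ∎

### C.3 Proof of Proposition 3

**Part 1.** We may assume that the expected payoff is at least $n\Psi(\Lambda^*)$, which equals $\kappa^2nP/16+O(\rho^2nN)$. Each covariance in Lemma C.2 is $O(\rho^2)$, and $1-e^{-\nu o_a^2}\ge(1-e^{-\nu})\bar o_a^2$. That lemma then forces (4).

Condition on $\mathcal F_{t_a-1}$, write $o=o_a$, and let $o'$ be an independent copy. Applying (3) to the centered variable and to its square shows that $o$ has fourth central moment $O(\rho^4)$. For real $s$,

$$\mathbb E\cos(so)\le\big|\mathbb Ee^{\mathrm iso}\big|\le\tfrac12\big(1+\mathbb E\cos(s(o-o'))\big)\le1-\tfrac12s^2\,\mathbb V(o)+O(s^4\rho^4).$$

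Averaging over $s\sim N(0,2\nu)$ gives $\mathbb E(1-e^{-\nu o^2})\ge\nu\,\mathbb V(o)-O(\rho^4)$. By Lemma C.2, the expected payoff is at most $\kappa^2nP/16-\mathbb ES+O(\rho^3nN)$. Lemmas C.3 and C.4 finish the proof.

**Part 2.** Index the families by $X$. First pair the bridges of each letter $s$ according to $\tau_s$, with offset zero. Let $y$ be the vector of their outcomes, extended by zero to the other coordinates. Then pair the head $a$ of pointer $i$ of word $w$ in family $v$ with the corresponding tail in family $\tau_{s_{\lfloor i/2\rfloor}}\cdots\tau_{s_1}v$. Use the offset $-\rho\kappa\,\zeta_a^\top y$, rounded to $\rho^2\mathbb Z$.

All ports are good and all units are consistent. The calculation in Lemma C.4 gives $\Theta=n(B+\frac14\alpha\kappa^6N\Lambda(\tau))$ exactly. Each $o_a$ is $O(\rho)$ in $L^4$, so (4) holds, and Lemma C.1 gives

$$\mathbb E\psi_a^2=\kappa^2(1-\nu\,\mathbb Eo_a^2)+O(\rho^4).$$

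Up to $O(\rho)$ in $L^2$, the posterior mean $\mathbb E_tp_x$ is $\kappa y_x$ if $x$ has been queried and $0$ otherwise. By the choice of offsets, $\mathbb E_{t_a-1}o_a$ is $O(\rho^2)$ in $L^2$. Hence $\mathbb Eo_a^2=\mathbb E\,\mathbb V_{t_a-1}(o_a)+O(\rho^4)$.

Finally, $\hat\xi_a=\mathbb E_T\psi_a=\kappa y_a+O(\rho)$ in $L^4$, so $\mathbb Eh(\hat\xi_a)=\kappa^2/8-O(\rho^4)$. The expected payoff is therefore $\kappa^2nP/16-\mathbb ES+O(\rho^4nN)$, and Lemma C.3 applies. ∎

## Appendix D: Proofs of the main results

### D.1 Proof of Lemma 1

Apply Proposition 2. For each check write

$$-\omega x_ax_{a'}=\tfrac12|\omega|\big((x_a-\mathrm{sgn}(\omega)x_{a'})^2-x_a^2-x_{a'}^2\big).$$

The function $t^2/2+h(t)$ is convex. So $F$ is a sum of $\Theta(N)$ even convex functions of quadratic growth, taken from a fixed finite list. Each is applied to one coordinate, or to the sum or difference of two.

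Interpolate each of these functions linearly on a fine and wide symmetric grid, and extend it linearly beyond the grid. The result is a constant plus a positive combination of functions $|t-t_i|$. After rounding to rationals, we obtain affine functions $\ell_j$ and a rational $F_0$ with

$$\Big|\sum_j|\ell_j(x)|-F_0-F(x)\Big|\le\rho^3\sum_a(1+|x_a|^3).$$

The size and sparsity conditions hold with bounds depending only on $\rho$.

The best guess is the sign of $\ell_j(\hat\xi_v)$, and it earns $|\ell_j(\hat\xi_v)|$ in conditional expectation. Also $\mathbb E|\hat\xi_a|^3\le\mathbb E|\xi_a|^3=O(1)$. With the best guesses, the expected earnings per family are thus $F_0$ plus the expected payoff per family, up to $O(\rho^3N)$ with an absolute constant.

Put $\Delta=\rho^2\alpha\kappa^6\gamma_0/16$. Fix $\rho$ so small that this error and the error in Proposition 3 total at most $\Delta N/2$. Choose a rational $G_1$ within $\Delta N/2$ of $F_0+\Psi(\Lambda_1-\gamma_0/2)$. ∎

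### D.2 Proof of Theorem 1

Use the instance of Section 6, and put $\gamma=\eta^2$. Implied constants may now depend on the fixed $\rho$, but not on $\eta,\delta,N,n$. We take $\eta$ to be a sufficiently small absolute constant. Below, $j$ ranges over all $nJ$ contests, and $\ell_j$ stands for $\ell_j(\xi_v)$ in the contest's family.

**The halting case.** Divide the pool into groups of $|X|$ families, and run the policy of Lemma 1 in each group. A pair query with offset $u$ is carried out by comparing probe $(a,u)$ with probe $(a^*,0)$. Each probe is used at most once, so its jitter merges with the evaluator noise. The resulting slope is $\beta/\sqrt{1+2\delta^4}$, which is admissible.

In contest $j$, rate the rival $g_jz_j-1$. After a thumbs-down, rate the other rival. Select the rival that receives a thumbs-up, or the filler if neither does. The first rating is a thumbs-up with probability

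$$\mathbb E\,\Phi\Big(\frac{\eta g_j\ell_j-1}{\sqrt{1+2\delta^2}}\Big)=\Phi(-1)+\eta\phi(1)\,\mathbb E[g_j\ell_j]+O(\eta^2). \tag{5}$$

By Lemma 1 and (1), the expected cost per family is at most

$$J(1+\Phi(1))-\eta\phi(1)(G_1+\Delta N)+O(\eta^2N)<c .$$

The groups are independent, so the budget suffices with probability tending to one. If it runs out, select the fillers. This adds $o(n)$ to the EOC.

A rating reports the sign of a base utility plus noise of standard deviation $\sqrt2\delta$. Each contest therefore yields $\max(z_j-1,-z_j-1,0)$, up to $O(\delta)$ in expectation. The best $k$ items total at most the sum of the positive parts of all utilities, and each probe or filler contributes $O(\delta)$ to its expectation. Hence

$$e(c)=O(\delta N). \tag{6}$$

**The non-halting case.** Fix $n$ and a policy with budget $(1+\gamma)cn$.

*Step 1: reduction to the design problem.* Let $p'$ be an independent copy of $p$, and put

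$$Y=p+\eta^{-1/2}p',\qquad \tilde p=\sqrt{1+\eta}\,\Big(p-\frac{\eta}{1+\eta}Y\Big).$$

Then $\tilde p\sim N(0,Q^{-1})$ is independent of $Y$. Let $L$ be the matrix of the linear parts of the $\ell_j$, whose operator norm is $O(1)$. We can realize the variables $z$ as $\eta\,\ell(QY)+W'$, where $W'\sim N(0,\mathrm{Id}-\eta LQL^\top)$ is independent of $(p,p')$. This gives the correct joint law of $(p,z)$.

Treat $Y$, $W'$ and the jitters as a random seed. Each evaluation is then independent of $\tilde p$ or is a query of $\tilde p$:

- comparing probes of distinct ports is a pair query with slope $\beta/\sqrt{1+\eta}$;
- comparing a probe with a rival or filler is a solo query with that slope;
- rating a probe is a sharp query.

Declare port $a$ exempt if $\eta|Y_a|>1$, or if one of its probes has jitter above $\beta/\delta$ in absolute value. This has probability $O(\eta)$, so the bound on exempt ports holds for small $\eta$. Between other ports of different levels, the offset has absolute value at least $2/\rho-6\ge1/\rho$.

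Each coordinate of $Q(p-\tilde p)$ has standard deviation $O(\sqrt\eta)$. Let "price" mean $2\lambda$ per comparison plus $2$ per rating of a probe. For any guesses determined by the history, Lemma 1 gives

$$\mathbb E\Big[\sum_jg_j\ell_j-\text{price}\Big]\le n(G_1-\Delta N)+O(\sqrt\eta\,nN). \tag{7}$$

*Step 2: comparisons reveal little about any one contest.* Let $\mathbb P_j$ be the law of the latent variables and the history when comparisons treat both rivals of contest $j$ as having utility $0$. Let $c_j$ count the comparisons that involve these rivals.

The relative entropy between outcomes with probabilities $\Phi(t)$ and $\Phi(t')$ is at most $(t-t')^2/2$. If the policy is stopped before $c_j$ exceeds $1/\delta$, the relative entropy between the true law and $\mathbb P_j$ is therefore $O(\delta)$. Pinsker's and Markov's inequalities give

$$d_{\mathrm{TV}}(\mathbb P,\mathbb P_j)\le O(\sqrt\delta)+\delta\,\mathbb Ec_j .$$

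The budget gives $\sum_jc_j=O(nN/\eta)$, so these distances sum to $O(\eta^4nN)$. Suppose that for each $j$ we are given a variable bounded in absolute value by $1+|\ell_j|+|W_j|$. By Cauchy–Schwarz, replacing $\mathbb P$ by $\mathbb P_j$ changes the sum of their expectations by $O(\eta^2nN)$.

*Step 3: many contests stay open.* Let $g_j=\pm1$ if the first rival rated in contest $j$ is $\pm z_j-1$, and let $g_j=0$ if neither is rated. Call the contest *open* if its rivals receive no rating, or exactly one rating and it is a thumbs-down. The number of ratings of its rivals is at least

$$2-\mathbf 1\{\text{the first rating is a thumbs-up}\}-2\cdot\mathbf 1\{j\text{ is open}\}.$$

Under $\mathbb P_j$, the variable $W_j$ and the rivals' jitters are independent of $p$ and of the history before that first rating. So (5) bounds the probability of a first thumbs-up from above. The other evaluations cost at least $\eta\phi(1)$ times the price. Step 2 and (7) now give

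$$(1+\gamma)cn\ge nJ(1+\Phi(1))-\eta\phi(1)\,n(G_1-\Delta N)-2\sum_j\mathbb P(j\text{ open})-O(\eta^{3/2}nN).$$

By (1), for small $\eta$,

$$\sum_j\mathbb P(j\text{ open})\ge\tfrac13\eta\phi(1)\Delta\,nN . \tag{8}$$

*Step 4: open contests cause errors.* A contest is an *error* if a rival with base utility at least $1$ is left out, or a rival with base utility at most $-1$ is selected. The best $k$ items do at least as well as the best item of each contest. Jitters and the positive parts of the probes' utilities total $O(\delta nN)$ in expectation. Writing $\vartheta_i$ for base utilities, the EOC is therefore at least

$$\mathbb E\sum_{\text{rivals }i}\big(\vartheta_i^+-\vartheta_i\mathbf 1\{i\text{ selected}\}\big)-O(\delta nN).$$

Every summand is nonnegative, and each error contributes at least $1$.

Under $\mathbb P_j$, condition on $p$ and on a full history in which contest $j$ is open. By symmetry, suppose that the rival $z_j-1$ is unrated. The law of $z_j$ is $N(\eta\ell_j,1)$, possibly reweighted by $\Phi((z_j+1)/(\sqrt2\delta))$. This factor is at least $1/2$ on $z_j\ge-1$.

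If $\eta|\ell_j|\le1$, both $\{z_j\ge2\}$ and $\{-1\le z_j\le0\}$ have conditional probability at least $\Phi(-3)/2$. One of them is an error, whether or not this rival is selected. The condition $\eta|\ell_j|\le1$ fails with probability $O(\eta^2)$.

Step 2 and (8) now give $\mathrm{EOC}_n((1+\gamma)c)\ge c_1nN$, for an absolute $c_1>0$ and every $\delta\le\eta^8$. Given $K$, take a positive rational $\varepsilon_0\le c_1/K$. Take $\delta$ so small that (6) is below $\varepsilon_0N$, and output $\varepsilon=\varepsilon_0N$, rescaled as in Section 6. ∎

### D.3 Proof of Corollary 1

For part 1, apply Theorem 1 with $K^2$. Then $x<K\varepsilon$ exactly when the machine halts.

For part 2, suppose that some listed bound is always at least $e(c)/K$. Since $e(c)\ge e((1+\gamma)c)$, a bound of at least $\varepsilon$ is listed exactly when the machine does not halt. The non-halting machines would then be recursively enumerable.

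For part 3, apply Theorem 1 with $2K$. Each $\mathrm{EOC}_n$ is computable, because there are finitely many deterministic policies. If the claim failed, then for a halting machine some $n\le f$ would have $\mathrm{EOC}_n((1+\gamma)c)<K\varepsilon n$. For a non-halting machine all these values are at least $2K\varepsilon n$. This would decide halting. ∎

### D.4 Proof of Theorem 2

Change the rivals' base utilities to $z_j$ and $-z_j$, and remove the fillers. Set $r_1=1$, $c=P/2$ and $\delta=\eta^8$, and take $\gamma'\le\eta^2$.

If the machine halts, run the policy of Lemma 1 and select the rivals $g_jz_j$. This uses exactly the budget and gives expected utility at least $\eta(G_1+\lambda P+\Delta N)$ per family.

If it does not halt, take any policy with budget $(1+\gamma')cn$. Let $g_j$ be the indicator that the rival $z_j$ is selected, minus the indicator that the rival $-z_j$ is selected. The expected selected utility is at most $\sum_j\mathbb E[g_jz_j]+O(\delta nN)$.

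Steps 1 and 2 above still apply. There are no ratings, so $g_j$ is independent of $W_j$ under $\mathbb P_j$. By (7), the expected utility per family is at most

$$\eta(G_1+\lambda P-\Delta N)+O(\eta^{3/2}N).$$

The limit (2) is computable and of order $N$. Choose a rational $\varepsilon$ within $\eta\Delta N/4$ of that limit minus $\eta(G_1+\lambda P)$. Then $0<\varepsilon=O(N)$. In the halting case $e(c)<\varepsilon$. Otherwise

$$e((1+\gamma')c)\ge\varepsilon+\eta\Delta N/2\ge(1+\gamma')\varepsilon$$

for a sufficiently small absolute $\gamma'$. ∎
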